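# Possible Winners over Partitioned Preferences: Hardness at Six Score Values and Exceptions at Four and Five

Claude

*Autonomous unpublished manuscript*

**Abstract.** A partitioned vote ranks groups of candidates and leaves each group unordered. Kenig's classification of Possible-Winner over such votes asserts NP-completeness for every pure scoring rule with at least four distinct values. We prove NP-completeness for every pure rule with at least six values, and show that six cannot be lowered unless NP has randomized quasi-polynomial algorithms. Specifically, we give a pure four-valued rule whose problem is in RP, and a pure five-valued rule whose problem is solvable in randomized time $N^{O(\log N)}$ on inputs of size $N$. Assuming the randomized Exponential Time Hypothesis, we also give a pure three-valued rule whose problem is neither in P nor NP-hard. Under that hypothesis, the classification cannot be completed to a dichotomy.

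## 1 Introduction

An election often has to be assessed before every voter has compared every pair of candidates. The Possible-Winner problem of Konczak and Lang [13] asks whether the missing comparisons can be filled in so that a given candidate wins. For arbitrary partial votes and pure positional scoring rules, its complexity is known. Betzler and Dorn [3] and Baumeister and Rothe [2] showed that plurality and veto are in P and that all other such rules are NP-complete.

Kenig [12] studied *partitioned* votes, which arise, for example, when voters assign grades. She gave a flow algorithm for two-valued rules and for $(2,1,\dots,1,0)$. She also stated NP-completeness for all rules with at least four values, and for three-valued rules whose top or bottom value occupies unboundedly many positions. Only the rules $(2,\dots,2,1,\dots,1,0,\dots,0)$ with fixed numbers of twos and zeros were left open. Later work quotes this as a nearly complete classification [5, 6].

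We determine how far a hardness theorem based on the number of values can go. Six values always give NP-completeness. With four or five values, long runs of equal scores can make the problem much easier, and Kenig's two hardness statements fail unless NP = RP. By shortening a run gradually, we obtain three-valued rules of intermediate complexity, assuming the randomized Exponential Time Hypothesis. Hemaspaandra and Schnoor [10] conjectured intermediate behaviour for coalitional manipulation, where they showed that it would require unboundedly many values.

Our algorithms start from a flow relaxation in the spirit of [12]. A flow may assign illegal scores within a vote, but two votes can correct each other when their long runs overlap. We construct a low-degree polynomial that equals one on legal flows and is nonzero only on correctable ones. We then search for a nonzero point using Pfaffians, following the standard method for exact matching [4, 14]. The same polynomial gives a proximity bound, comparable to those for congruency constraints [15].

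## 2 Preliminaries

### 2.1 Orders and elections

An election has $m$ candidates and $n$ votes, and we put $N=mn$. A *partitioned vote* is an ordered partition $B_1\succ\dots\succ B_p$ of the candidates into *blocks*. Each block occupies an interval of positions, and an *extension* orders each block internally.

### 2.2 Positional scoring rules

A rule $r$ gives, for each $m$, a nonincreasing integer vector $(\alpha_1,\dots,\alpha_m)$. We always assume that this vector is computable in time polynomial in $m$. Position $p$ earns $\alpha_p$ points, and all candidates with maximum total win. The rule is *pure* if each vector arises from the previous one by inserting an entry.

The problem PW-PP$(r)$ asks whether a candidate $c$ wins in some extension of a given profile of partitioned votes. It is in NP.

A *gap* is the difference between two consecutive distinct values of the vector. If all gaps are equal, we normalize the values to $0,\dots,d$ and write the vector as $(d^{\mu_d},\dots,0^{\mu_0})$, with exponents denoting multiplicities. The values $1,\dots,d-1$ are *interior*.

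### 2.3 Randomized algorithms

Our decision algorithms never accept a no-instance, and accept a yes-instance with probability at least $1/2$. Search procedures check their output and are repeated until their failure probability is at most $1/100$.

The *randomized Exponential Time Hypothesis* (rETH) states that, for some $\varepsilon>0$, no bounded-error algorithm decides 3-SAT on $\nu$ variables in time $O(2^{\varepsilon\nu})$.

## 3 Summary of Results

In the first two theorems, the conditions on the vector need only hold for all sufficiently large $m$.

**Theorem 1.**

1. If the vector of $r$ has at least six distinct values, then PW-PP$(r)$ is NP-complete. This covers every pure rule that ever produces six values.
2. If the vector is $(4,3^{\mu_3},2^{\mu_2},1^{\mu_1},0)$ with $\mu_2\ge 3m/5$ and $\mu_1,\mu_3\ge m/7$, then PW-PP$(r)$ is solvable in randomized time $N^{O(\log N)}$.
3. If the vector is $(3,2^{\mu_2},1^{\mu_1},0)$ with $\mu_1,\mu_2\ge\varepsilon m$ for a fixed $\varepsilon>0$, then PW-PP$(r)$ is in RP.

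Both exceptions include pure rules. For part 2, start from $(4,3,2,1,0)$ and insert the values $2,2,2,2,3,1$ periodically. For part 3, start from $(3,2,1,0)$ and insert $2$ and $1$ alternately. Thus six is optimal unless NP has randomized quasi-polynomial algorithms.

**Theorem 2.** Let the vector of $r$ be $(2,1^{k},0^{m-k-1})$, where $1\le k=k(m)\le m-2$.

1. If $m/k=O(1)$, then PW-PP$(r)$ is in RP.
2. If $m/k\ge m^\varepsilon$ for a fixed $\varepsilon>0$, then it is NP-complete.
3. If $m/k=\omega(\log m)$ and $m/k=m^{o(1)}$, then, assuming rETH, it is neither in BPP nor NP-hard.

Part 3 applies, for example, to a pure rule that inserts ones and zeros so that $k=\Theta(m/\log^2m)$. The algorithms for three and four values are cases of one bound.

**Theorem 3.** Consider a vector with equal gaps and three or four values. Let $g$ be an integer such that each interior value occupies at least $m/g$ positions. Put $t=\min(\mu_0,\mu_2)$ for three values and $t=\max(\mu_0,\mu_3)$ for four. Then PW-PP is solvable in randomized time $N^{O(g^4t^2)}$.

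**The conflict with [12].** In the second 3DM reduction of the arXiv version, all votes share one set $H$ of padding candidates. The proof infers from total scores that no member of $H$ takes the top position of its block. However, a member of $H$ can gain a point in one vote and lose it in another. Our algorithms exploit this kind of exchange. We do not use the hardness results of [12].

## 4 Tractability

Throughout this section the gaps are equal and $d\le4$. Dynamic programming over the at most $(4n+1)^m$ vectors of total scores solves the problem in time $N^{O(m)}$. We use this when $m$ is small.

As observed in [12], moving $c$ to the top of its block by a swap can only help it. We therefore split $c$ off as a singleton at the top of its block in every vote. Its total is now a fixed number $\sigma$.

### 4.1 A flow relaxation

Blocks of different votes are regarded as distinct. For a block $B$ and $1\le j\le d$, let $n_{B,j}$ be the number of its positions with score at least $j$.

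A *relaxed solution* chooses sets $L_{B,j}\subseteq B$ of size $n_{B,j}$, called *layers*, such that the scores
$$v_B(x)=|\{j:x\in L_{B,j}\}|$$
satisfy $\sum_{B\ni x}v_B(x)\le\sigma$ for every candidate $x$. Its *variables* are the indicators $[x\in L_{B,j}]$.

Relaxed solutions are integral flows. Each layer supplies $n_{B,j}$ units through unit-capacity arcs to the members of $B$, and each candidate sends at most $\sigma$ units to a sink. Hence one can be found in polynomial time if it exists.

A block is *exact* if $v_B$ is a permutation of the scores of its positions. A relaxed solution is *exact* if all its blocks are. Thus $c$ is a possible winner if and only if an exact solution exists.

Write $z^+=\max(z,0)$. For an integer $\ell$, define the *deficit*
$$\delta_{B,\ell}=\sum_{p}(\alpha_p-\ell)^+-\sum_{x\in B}(v_B(x)-\ell)^+,$$
where $p$ ranges over the positions of $B$. Call $(B,\ell)$ a *site* if $B$ has positions scoring above $\ell$ and positions scoring below $\ell$. The *pool* of the site is $\{x\in B:v_B(x)=\ell\}$.

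**Lemma 4.** Every relaxed solution has the following properties.

1. For $0\le\ell\le d$,
$$\delta_{B,\ell}=\sum_{x\in B}\min\bigl(|\{j>\ell:x\in L_{B,j}\}|,\ |\{j\le\ell:x\notin L_{B,j}\}|\bigr).\tag{1}$$
In particular, each deficit is a polynomial of degree at most four in the variables.
2. We have $0\le\delta_{B,\ell}\le\min\bigl(\sum_p(\alpha_p-\ell)^+,\sum_p(\ell-\alpha_p)^+\bigr)$. Only sites can have nonzero deficit.
3. The pool of a site $(B,\ell)$ has size $\mu_\ell+2\delta_{B,\ell}-\delta_{B,\ell-1}-\delta_{B,\ell+1}$.
4. A block is exact if and only if all its deficits vanish.

*Proof.* Let $u_x,w_x$ be the two arguments of the minimum in (1). Then $v_B(x)-\ell=u_x-w_x$. Also $\sum_xu_x=\sum_p(\alpha_p-\ell)^+$ and $\sum_xw_x=\sum_p(\ell-\alpha_p)^+$. Parts 1 and 2 follow from $(u-w)^+=u-\min(u,w)$. For $\ell$ outside $[0,d]$ the deficit is zero directly.

For integers $z$,
$$[z=\ell]=(z-\ell+1)^+-2(z-\ell)^++(z-\ell-1)^+.$$
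So the number of candidates in $B$ with score $\ell$ exceeds the number of its positions with score $\ell$ by $2\delta_{B,\ell}-\delta_{B,\ell-1}-\delta_{B,\ell+1}$. This gives part 4. It also gives part 3, because the block of a site contains all $\mu_\ell$ positions with score $\ell$. ∎

**Lemma 5.** Given relaxed solutions $S,S'$, one can compute in polynomial time a family of modifications, called *cycles*, with the following properties.

- Applying any subfamily to $S$ gives a relaxed solution, and applying all of them gives $S'$.
- A variable is changed by exactly one cycle if $S$ and $S'$ disagree on it, and by none otherwise.
- A cycle exchanges at most one member of each layer, and changes each deficit by at most four.

*Proof.* Decompose the circulation $S'-S$ into simple unit cycles that agree with it in sign on every arc. Any partial sum leaves the flow on each arc between its values in $S$ and $S'$. A simple cycle visits each layer node at most once. By (1), one exchange in one layer changes a deficit by at most one. ∎

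### 4.2 Repairing a relaxed solution

For a vertex set $I$ of a graph, $\Gamma(I)$ denotes the set of vertices with a neighbour in $I$. For numbers $\rho_a$ on the vertices, we write $\rho(I)=\sum_{a\in I}\rho_a$.

**Lemma 6 (repair).** Fix a relaxed solution and a graph on a set $J$ of sites, such that the pools of adjacent sites share at least $4t$ candidates. Let integers $0\le\rho_a\le\min(t,\delta_a)$, for $a\in J$, satisfy
$$\rho(I)\le\rho(\Gamma(I))\quad\text{for every independent set }I.\tag{2}$$
Then one can compute in polynomial time a relaxed solution in which each $\delta_a$, $a\in J$, has dropped by $\rho_a$ and all other deficits are unchanged.

*Proof.* Inequality (2) extends to every $A\subseteq J$. Indeed, $I=A\setminus\Gamma(A)$ is independent and $\Gamma(I)\subseteq\Gamma(A)\setminus A$, so
$$\rho(A)\le\rho(\Gamma(I))+\rho(A\cap\Gamma(A))\le\rho(\Gamma(A)).$$
Create $\rho_a$ tokens at each site $a$. By Hall's theorem, some permutation of the tokens sends every token to a token at an adjacent site.

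For each token sent from $(B,\ell)$ to $(B',\ell')$, choose a candidate in both pools. Raise its score in $B$ by one and lower its score in $B'$ by one. Each site takes part in at most $2t$ choices, so we can greedily make all choices at a common site distinct. Different sites of one block have disjoint pools and do not interfere.

Every candidate keeps its total. At a site $a=(B,\ell)$, exactly $\rho_a$ candidates move from $\ell$ to $\ell+1$ and $\rho_a$ move from $\ell$ to $\ell-1$. This lowers $\delta_a$ by $\rho_a$ and changes no other deficit.

It remains to split the new scores into layers. By the Gale–Ryser theorem [16], a nonnegative integer vector $v$ with sum $n_1+\dots+n_d$, where $n_1\ge\dots\ge n_d$, is a sum of indicators of sets of these sizes if and only if $\sum_x(v(x)-\ell)^+\le\sum_{j>\ell}n_j$ for $1\le\ell\le d$. This says that the deficits are nonnegative, which they are. A flow computation finds the sets. ∎

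We next enforce (2) with a polynomial. Fix positive integers $\beta,t$ and a graph on $J$. Call $I\subseteq J$ *thin* if every nonempty $I'\subseteq I$ has a vertex with fewer than $\beta t$ neighbours in $I'$. Let $\psi$ be the polynomial of degree $t$ with $\psi(0)=0$ and $\psi(1)=\dots=\psi(t)=1$. Define
$$\varphi=\sum_{\substack{I\subseteq J\text{ thin}\\|I|\le\beta^2t}}(-1)^{|I|}\prod_{a\in I}\psi(\delta_a).\tag{3}$$

**Lemma 7.** If all deficits on $J$ vanish, then $\varphi=1$. If the graph has independence number at most $\beta$, all deficits on $J$ are at most $t$, and $\varphi\ne0$, then (2) holds for $\rho=\delta$.

*Proof.* In the first case only $I=\emptyset$ contributes.

In the second case, a thin set can be greedily coloured with $\beta t$ colours, so it has at most $\beta^2t$ vertices. Hence $\varphi$ is the sum of $(-1)^{|I|}$ over all thin subsets of $Z=\{a\in J:\delta_a>0\}$.

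Suppose some $a\in Z$ has fewer than $\beta t$ neighbours in $Z$. Adding or removing $a$ then preserves thinness of subsets of $Z$. The terms cancel in pairs, contradicting $\varphi\ne0$.

So every vertex of $Z$ has at least $\beta t$ neighbours in $Z$. An independent set $I$ with $\delta(I)>0$ therefore satisfies $\delta(I)\le\beta t\le\delta(\Gamma(I))$. ∎

To bound independence numbers we use the following fact, for positive integers $g,\theta$.

> **(∗)** If $|U|\ge2g^2\theta$, then among any $2g$ subsets of $U$ of size at least $|U|/g$, two share at least $\theta$ elements.

Otherwise their union would have at least $2|U|-\binom{2g}{2}\theta>|U|$ elements.

The next lemma finds a point where a polynomial is nonzero. It is proved in the appendix.

**Lemma 8 (search).** Suppose we are given:

- a set $R$ of at most two blocks, each with at most one position of score $0$ and at most one of score $4$;
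- for each layer $L$ of a block outside $R$, at most one constraint of the form $|L\cap A_L|\ge\gamma_L$;
- a rational polynomial $\varphi$ in the variables of those layers, of degree at most $D\ge1$ and description length $N^{O(D)}$.

In randomized time $N^{O(D)}$ one can find a relaxed solution that is exact on $R$, obeys the constraints and has $\varphi\ne0$, if one exists.

### 4.3 Rules with three or four values

Pools depend on the solution, whereas (3) uses a fixed graph. We handle this by showing that it suffices to search near a known solution.

**Lemma 9.** Let $g,t$ be positive integers with $m\ge520g^4t^2$, and put $D=16g^2t^2$. Let $S$ be a given relaxed solution. Let $J$ be a set of sites whose pools in $S$ have size at least $m/g$ and whose deficits are at most $t$ in every relaxed solution.

Suppose some relaxed solution has zero deficits on $J$. Then in randomized time $N^{O(D)}$ one can find such a solution in which every deficit outside $J$ is within $4D$ of its value in $S$.

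*Proof.* Put $\theta=16D+4t\le260g^2t^2$. Join two sites of $J$ if their pools in $S$ share at least $\theta$ candidates. By (∗), the independence number is at most $\beta=2g$. Form $\varphi$ by (3). Its degree is at most $\beta^2t\cdot4t=D$.

Let $S^*$ have zero deficits on $J$. Consider the cycles from $S$ to $S^*$, and introduce a Boolean indeterminate for each, recording whether it is applied. Every layer variable is an affine function of at most one indeterminate. So $\varphi$ becomes a multilinear polynomial of degree at most $D$ in the indeterminates. It is nonzero, since $\varphi(S^*)=1$.

Take an inclusion-minimal monomial with nonzero coefficient and apply exactly its cycles. There are at most $D$ of them, and the resulting solution has $\varphi\ne0$. In this solution every layer keeps all but at most $D$ of its members in $S$.

The last condition is a constraint of the kind allowed in Lemma 8. That lemma, with $R=\emptyset$, therefore finds a solution $S'$ that satisfies it and has $\varphi(S')\ne0$.

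In each block, $S$ and $S'$ differ on at most $8D$ candidates, and their deficits differ by at most $4D$. Adjacent sites still share at least $\theta-16D=4t$ pool members in $S'$. Lemmas 7 and 6 now remove all deficits on $J$ without changing the others. ∎

*Proof of Theorem 3.* By Lemma 4(2), every deficit is at most $t$. If $m<520(2g)^4t^2$, use dynamic programming. Otherwise compute a relaxed solution, rejecting if there is none. Its pools have size at least $m/g-2t\ge m/(2g)$. Apply Lemma 9, with $2g$ in place of $g$, to the set of all sites. Accept if it returns a solution, which is then exact. ∎

### 4.4 A rule with five values

Now let the vector be as in Theorem 1(2). Call a site $(B,\ell)$ *outer* if $\ell\in\{1,3\}$ and *central* if $\ell=2$. Outer deficits are at most one. The new difficulty is that a central deficit $e_B=\delta_{B,2}$ may be linear in $m$.

By Lemma 4(3), every central pool has size at least $3m/5-2$. Hence, in every relaxed solution,
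$$\text{any two central pools share at least }m/5-4\text{ candidates.}\tag{4}$$

**Lemma 10.** For every fixed integer $\lambda\ge1$ there is a constant $K$ with the following property. Suppose $m\ge K\log N$, an exact solution exists, and $R$ is a set of at most two blocks. Then in randomized time $N^{O(\log N)}$ one can find either an exact solution, or a relaxed solution that is exact on $R$ and has $e_B>\lambda$ for some block $B$.

*Proof.* Fix an exact solution $S^*$. Choose a uniformly random set $U$ of $\lceil K\log N\rceil$ candidates. There are at most $2n$ outer sites, and their pools in $S^*$ have size at least $m/7$. By Hoeffding's inequality, all these pools contain at least $|U|/14$ members of $U$, except with probability at most $2n\exp(-|U|/98)$. This is small for large $K$, so assume that they do.

Then $S^*$ obeys the following constraints, which we impose on blocks outside $R$:

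- $|L_{B,3}\cap U|\ge|U|/14$ for each site $(B,3)$;
- $|(B\setminus L_{B,2})\cap U|\ge|U|/14$ for each site $(B,1)$.

Since layers have fixed sizes, the second constraint is a lower bound on $|L_{B,2}\setminus U|$. Both are thus allowed in Lemma 8.

Let $J$ be the set of sites of blocks outside $R$. For each relaxed solution $S$, define a graph $G(S)$ on $J$. Its central sites form a clique. Two outer sites are adjacent if their pools in $S$ share at least $4\lambda$ members of $U$. There are no other edges.

Define $\varphi(S)$ by (3), using $G(S)$, $\beta=30$ and $t=\lambda$. Each set $I$ in the sum has constant size, and whether it is thin depends on at most $4|U||I|$ variables. So $\varphi$ is a polynomial of degree $O(\log N)$ that can be written out in time $N^{O(\log N)}$. Since $\varphi(S^*)=1$, Lemma 8 finds a solution $S$ that is exact on $R$, obeys the constraints and has $\varphi(S)\ne0$.

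If some $e_B>\lambda$, return $S$. Otherwise all deficits are at most $\lambda$, and we repair $S$ as follows.

A member of $L_{B,3}$ has score $3$ unless it lies in $L_{B,4}$ or contributes to $e_B$ in (1). A member of $B\setminus L_{B,2}$ has score $1$ unless it lies outside $L_{B,1}$ or contributes to $e_B$. In each case there are at most $\lambda+1$ exceptions. For large $K$, the pool of every outer site in $J$ therefore contains at least $|U|/15$ members of $U$.

By (∗), an independent set of $G(S)$ contains at most 29 outer sites. It also contains at most one central site. Adjacent sites share at least $4\lambda$ pool members, by definition or by (4). Lemmas 7 and 6 give an exact solution. ∎

To finish, we show that large central deficits, if they keep appearing, can be balanced against one another.

*Proof of Theorem 1(2).* Put
$$D=1024,\qquad s=12D+8,\qquad\lambda=289s.$$
Here $D$ is the constant of Lemma 9 for $g=8$ and $t=1$. Take $K$ sufficiently large. If $m<K\log N$, use dynamic programming. We may thus assume that $m$ exceeds any required constant.

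We make at most four calls to Lemma 10 and one to Lemma 9. We accept when we obtain an exact solution and reject if a call fails.

**Forcing a deficit.** Suppose $e_B\ge z$ in a solution $S'$. By (1), the values in $S'$ of at most $4z$ variables already force $e_B\ge z$. By Lemma 5, any relaxed solution can be made to agree with $S'$ on a set $F$ of variables by applying at most $|F|$ cycles. This changes each deficit by at most $4|F|$.

**Step 1: three large deficits.** Call Lemma 10 successively with $R=\emptyset$, $\{B_1\}$ and $\{B_1,B_2\}$, where $B_i$ is a block with $e_{B_i}>\lambda$ in the solution returned by the $i$th call. Unless we have already stopped, this gives three distinct blocks.

Start from the first solution and force $e_{B_2}\ge17s$. This leaves $e_{B_1}\ge289s-272s=17s$. Then force $e_{B_3}\ge s$, which lowers the other two by at most $16s$.

We obtain a solution $S^\circ$ with $e_{B_1},e_{B_2},e_{B_3}\ge s$. Let $F$ be a set of at most $12s$ variables whose values force these three inequalities. Let $B^\circ$ have the largest central deficit in $S^\circ$.

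**Step 2: nearly equal largest deficits.** Call Lemma 10 with $R=\{B^\circ\}$. Unless we stop, it returns a solution with $e_{B^\circ}=0$ and some $e_B>\lambda$. Make this solution agree with $S^\circ$ on $F$. In the result $S'$, we have $e_{B^\circ}\le48s$ and $e_B>241s$.

Pass from $S^\circ$ to $S'$ one cycle at a time. The variables in $F$ never change, so three central deficits remain at least $s$. Stop at the first solution in which $e_{B^\circ}$ is not a maximum. Each cycle changes each deficit by at most four, so the two largest central deficits now differ by at most eight.

**Step 3: bounded deficits.** While the second largest central deficit exceeds $s$, lower the two largest by one each, using (4) and Lemma 6. The new two largest still differ by at most eight, and three deficits are still at least $s$. We end with a solution $T$ in which all central deficits are at most $s+8$ and three are at least $s$.

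**Step 4: repair.** The outer pools of $T$ have size at least $m/7-(s+8)\ge m/8$. Apply Lemma 9 to $T$ and the outer sites, with $g=8$ and $t=1$. On a yes-instance its hypothesis is met by an exact solution.

In the result, all outer deficits vanish. Every central deficit is at most $s+8+4D=16D+16$, and three are at least $s-4D=8D+8$. Hence no central deficit exceeds the sum of the others. This is condition (2) for the complete graph on the central sites. By (4), Lemma 6 applies with $t=16D+16$ and yields an exact solution.

The algorithm accepts only when it has an exact solution. On a yes-instance, it fails with probability at most $5/100$. Its running time is $N^{O(\log N)}$. ∎

## 5 Hardness

We reduce from satisfiability of CNF formulas in which each literal occurs at most twice. A 3-CNF formula is brought into this form by giving each occurrence its own variable and linking the copies by a cycle of implications [17]. The size grows linearly. So this problem is NP-complete and, by the sparsification lemma [11], rETH excludes bounded-error algorithms with time $2^{o(\nu)}$ on $\nu$ variables.

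Define $h(m)=m$ if the vector of length $m$ has unequal gaps. Otherwise put
$$h(m)=\max\Bigl(\max_{0<\ell<d}\frac{m}{\mu_\ell},\ \max_{0\le\ell\le d-3}\min(\mu_\ell,\mu_{\ell+3})\Bigr),$$
where an empty maximum is zero. Thus $h$ is large if an interior run is short, or if two values at distance three both have long runs.

**Lemma 11.** Given a formula as above with $\nu$ variables, and $m$ with $h(m)\ge10\nu$, one can construct in time polynomial in $m$ an equivalent instance of PW-PP$(r)$ with $m$ candidates.

The first case below is essentially the reduction of Dey and Misra [8], and the second simulates graph balancing [9]. The third uses a choice between zero and three points, a familiar source of hardness for general factors [7].

*Proof.* We may assume that no clause is empty, so there are at most $4\nu$ clauses. The candidates include $c$, a dummy $w$, the $2\nu$ literals and the clauses. We add the auxiliary candidates described below, and pad to $m$ candidates.

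Each *gadget vote* has one nonsingleton block, containing neither $c$ nor $w$. The *load* of a candidate is the sum, over gadget votes, of its score minus the lowest score in its block. We give each candidate other than $w$ a *limit*, which is zero unless specified. Complete votes will ensure that $c$ wins exactly when all loads are within their limits.

Let $q$ be the smallest gap. An *edge* between $x$ and $y$ is a gadget vote whose block $\{x,y\}$ straddles a gap $q$. It charges load $q$ to one of the two. Join each clause $C$ to each of its literals by an edge, and give $C$ the limit $(|C|-1)q$. At least one of these edges must then be charged to a literal.

*Case 1: there is a gap $Q>q$.* For each variable $x$, add a vote whose block $\{x,\bar x\}$ straddles that gap. Give each literal the limit $\max(Q,2q)$, which is less than $Q+q$.

*Case 2: the gaps are equal and some interior $\ell$ has $\mu_\ell\le m/(10\nu)$.* For each variable $x$, take a private set $H_x$ of $\mu_\ell$ candidates, each with limit $q$. Add a vote whose block $\{x,\bar x\}\cup H_x$ covers the run of $\ell$ and one position on either side. Give each literal the limit $2q$. We have used at most $\nu\mu_\ell+6\nu+2\le m$ candidates.

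*Case 3: the gaps are equal and $\mu_\ell,\mu_{\ell+3}\ge10\nu$ for some $\ell$.* Add a single vote whose block covers the runs of $\ell+1$ and $\ell+2$ and $\nu$ further positions on either side. The block consists of all literals and $\mu_{\ell+1}+\mu_{\ell+2}$ auxiliary candidates with limit $2q$. Give each literal the limit $3q$. For each variable, add a *guard* with limit $q$, joined by edges to both of its literals. At least $18\nu$ positions lie outside the block, which leaves room for the clauses, the guards, $c$ and $w$.

Suppose all limits are met. Call a literal *high* if it takes the top score of a block introduced in the case distinction, other than an edge. A high literal cannot be charged any edge.

Exactly one literal of each variable is high. In Cases 1 and 2, only its two literals can take the top position of its block. In Case 3, all $\nu$ top positions go to literals, and the guards prevent complementary literals from both being high. Set the high literals to false. Every clause charges an edge to a literal that is not high, so the formula is satisfied.

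Conversely, take a satisfying assignment. In the blocks of the case distinction, put false literals at the top, true literals at the bottom and auxiliary candidates between them. Charge each edge to its literal if that literal is true, and to its other end otherwise. A true literal receives at most two clause edges, and in Case 3 one guard edge. All limits are met.

It remains to set the limits, by the standard construction (see [1] and [6, Lemma 1]). The $m$ cyclic shifts of a ranking give everyone the same total. Start with $x$ and $w$ adjacent, and swap them in one suitable shift. This transfers any chosen gap between $x$ and $w$, in either chosen direction.

For each $x\ne c,w$, we use such transfers to make the total of $x$ minus the total of $c$ equal to the load of $x$ minus its limit. The required adjustment is an integer combination of gaps with coefficients $O(\nu)$. Finally, transfer every gap from $w$ to every other candidate, and repeat until $w$ is below $c$. This preserves the other differences and takes polynomially many repetitions. ∎

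## 6 Putting It All Together

*Proof of Theorem 1.* A vector with at least six values has $h(m)\ge\sqrt m$. This is immediate if its gaps are unequal or if some interior run has length at most $\sqrt m$. Otherwise, since $1$ and $4$ are both interior values, $\min(\mu_1,\mu_4)>\sqrt m$. Lemma 11 with $m=100\nu^2$ proves part 1.

Part 2 was proved in Section 4.4. Part 3 is Theorem 3 with $t=1$ and $g=\lceil1/\varepsilon\rceil$. In both parts, dynamic programming handles the finitely many exceptional values of $m$. ∎

*Proof of Theorem 2.* Theorem 3 gives randomized time $N^{O((m/k)^4)}$, which proves part 1. Here $h(m)=m/k$, so Lemma 11 proves part 2.

In part 3, the same algorithm runs in time $2^{N^{o(1)}}$. NP-hardness would therefore give a subexponential randomized algorithm for 3-SAT, contrary to rETH.

On the other hand, $h(m)=\omega(\log m)$. Given $\nu$, the least $m$ with $h(m)\ge10\nu$ is thus $2^{o(\nu)}$, and it can be found by enumeration. Lemma 11 followed by a BPP algorithm would decide the restricted satisfiability problem in time $2^{o(\nu)}$, again contrary to rETH. ∎

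These results do not classify every rule with three to five values. For example, they do not cover $(2^{m/3},1^{m/3},0^{m/3})$. We also leave open whether the four- and five-valued algorithms can be derandomized, and whether the latter can be made polynomial.

## Appendix: Proof of Lemma 8

For each block in $R$, enumerate the holders of its positions of score $0$ and $4$, if it has such positions. There are at most $m^4$ choices in all. Award those scores, and award one point to every other member of the block. Deduct the awarded points from the candidates' capacities $\sigma$, discarding the choice if a capacity becomes negative.

For each remaining choice, build a graph as follows.

- **Candidates.** A candidate has one *copy* for each unit of its remaining capacity.
- **Layers outside $R$.** For a layer $L=L_{B,j}$ and each $x\in B$, create an edge $a_{L,x}b_{L,x}$, and join $b_{L,x}$ to all copies of $x$. Create $n_{B,j}$ *slots*. Join $\gamma_L$ of them to the vertices $a_{L,x}$ with $x\in A_L$, and the rest to all vertices $a_{L,x}$. We may assume that $\gamma_L$ is an integer in $[0,n_{B,j}]$, since a larger bound is infeasible.
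- **Blocks in $R$.** For each member $x$ of $B\in R$ that was not assigned $0$ or $4$, create an edge $a_{B,x}b_{B,x}$ and join both ends to all copies of $x$. Create one slot for each position of score $2$ in $B$, joined to all vertices $a_{B,x}$.
- **Unused capacity.** Add filler vertices joined to all copies. Their number is the total remaining capacity minus the number of points still to be awarded. Discard the choice if this is negative.

Consider a perfect matching $M$. For a layer outside $R$, put $x\in L$ exactly when $a_{L,x}b_{L,x}\notin M$. In that case $a_{L,x}$ uses a slot and $b_{L,x}$ uses a copy of $x$. So $L$ has the required size and obeys its constraint.

In a block $B\in R$, the pair $a_{B,x},b_{B,x}$ has three possible states. It is matched internally, or it uses one slot and one copy, or it uses two copies. These states give $x$ the score $1$, $2$ or $3$, respectively. The slots force the correct number of twos.

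Call $M$ *valid* if, for each $B\in R$, the number of internally matched pairs equals the number $k_B$ of positions of score $1$ in $B$. Every valid matching describes a relaxed solution that is exact on $R$ and obeys the constraints. Conversely, every such solution consistent with the enumerated choice is described by a valid matching.

Give each edge $e$ an indeterminate $z_e$, and put
$$\Psi(z)=\sum_{M\text{ valid}}\operatorname{sgn}(M)\,\varphi(M)\prod_{e\in M}z_e,$$
where $\operatorname{sgn}(M)$ is the sign of $M$ in the Pfaffian expansion. Distinct matchings have distinct monomials. Hence $\Psi$ is nonzero exactly when a desired solution exists for this choice.

To evaluate $\Psi$, take the skew-symmetric matrix of the graph with entries $\pm z_e$. For $B\in R$, multiply the entries of the edges $a_{B,x}b_{B,x}$ by a new indeterminate $y_B$. The coefficient of $\prod_{B\in R}y_B^{k_B}$ in the Pfaffian is the signed sum over valid matchings. At any integer point $z$, it can be computed in polynomial time by interpolation.

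A monomial of $\varphi$ is the indicator that certain edges $a_{L,x}b_{L,x}$ are absent from $M$. Its contribution to $\Psi$ is therefore obtained by setting their indeterminates to zero. Summing over the $N^{O(D)}$ monomials evaluates $\Psi$.

The degree of $\Psi$ is polynomial in $N$, so random evaluation tests whether it vanishes, by the Schwartz–Zippel lemma. If it does not, consider the edges in turn and delete each one whose deletion leaves $\Psi$ nonzero. The remaining edges form a valid matching with $\varphi\ne0$. Repeating each test polynomially often makes the total error probability small, and the running time is $N^{O(D)}$. ∎
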